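# QUANTUM LASSO: A NEARLY TIGHT QUERY–MEMORY PRODUCT IN HIGH DIMENSIONS VIA SECRET SHARING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much working memory a quantum algorithm needs to solve Lasso on bounded $N\times d$ data to additive error $\epsilon$. For $d\ge1/\epsilon$, Adaptive Quantum Frank–Wolfe (AQFW) makes $\widetilde O(\sqrt d\,\epsilon^{-3/2})$ entry queries and stores $\widetilde O(1/\epsilon)$ past updates. Known lower bounds allow the same query count with polylogarithmic memory, if coefficients are written out as they are found. We rule this out. For small $\epsilon$, $d\ge1/\epsilon$, $N\ge3\epsilon^{-2}$, and $O(\log(1/\epsilon))$-bit entries, every bounded-error algorithm with $T$ queries and $S$ bits or qubits of memory satisfies
$$TS\ge\sqrt d\,\epsilon^{-5/2+o(1)}.$$
The output is not charged to memory: the algorithm may append weighted coordinates, of total absolute weight at most one, to a write-only tape in any order. The bound also holds for memory summed over the queries. AQFW matches it up to $\epsilon^{-o(1)}$ when $N$ and $d$ are polynomial in $1/\epsilon$. At AQFW's query count, its memory is optimal up to logarithms. The proof forces every approximate Lasso solution to decode many shared secrets and to report a redundant encoding of them.

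## 1 INTRODUCTION

Given $X\in[-1,1]^{N\times d}$ and $y\in[-1,1]^N$, Lasso (Tibshirani, 1996) is the problem
$$\min_{\|\theta\|_1\le1}L_{X,y}(\theta):=\frac1N\|X\theta-y\|_2^2.\tag{1}$$
A feasible vector is $\epsilon$-optimal if its loss is within $\epsilon$ of the minimum.

The quantum query complexity of this problem is known in high dimensions. Chen & de Wolf (2023) (CdW) proved an $\Omega(\sqrt d\,\epsilon^{-3/2})$ lower bound and an $\widetilde O(\sqrt d\,\epsilon^{-2})$ upper bound. AQFW (Anonymous, 2027) attains the lower bound up to logarithms by starting each search from the current iterate.

That warm start has a storage cost. AQFW needs few qubits, but it prepares its states from a coherently readable table of $\widetilde O(1/\epsilon)$ recent updates. One might hope to shorten the table, or to replace it with a few copies of a quantum state. The size of the answer is no obstacle, because the answer can be written out piece by piece. CdW's hard instances are no obstacle either, because their planted columns can be found, printed, and forgotten in small groups.

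Table 1: Bounds on the product of queries and memory for $d\ge1/\epsilon$, at constant confidence and with write-only output.

| Work | Access | Upper bound | Lower bound |
|---|---|---|---|
| Chen & de Wolf (2023) | quantum | $\widetilde O(\sqrt d\,\epsilon^{-3})$ | $\Omega(\sqrt d\,\epsilon^{-3/2})$ † |
| AQFW | quantum | $\widetilde O(\sqrt d\,\epsilon^{-5/2})$ | — |
| This work (Theorem 4.1) | quantum | — | $\sqrt d\,\epsilon^{-5/2+o(1)}$ for $N\ge3\epsilon^{-2}$ |
| This work (Theorem 4.3) | classical | — | $d\,\epsilon^{-3+o(1)}$ for $N\ge3\epsilon^{-4}$ |

† From the query bound alone, for $d\gtrsim1/\epsilon$ and $N\gtrsim\epsilon^{-2}\log d$.

We show that no algorithm can dispense with this storage. Under the conditions of Table 1, our contributions are as follows.

1. *The query–memory product.* An algorithm with memory $S$ needs $\sqrt d\,\epsilon^{-5/2+o(1)}/S$ queries. At $S=\epsilon^{-1/2}$, the entire polynomial gain of AQFW over CdW is lost. Keeping AQFW's query count requires $\widetilde\Omega(1/\epsilon)$ memory, even if all of it is quantum (Corollary 4.2).
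2. *One hard distribution for all memory sizes.* The bound applies to cumulative memory, so brief use of a large memory does not evade it. The construction also gives a classical bound (Theorem 4.3).

Section 2 discusses earlier work, and Section 3 fixes the model and tools. Section 4 gives the construction and the theorems. Section 5 bounds the progress of a short stretch of computation. Section 6 analyzes approximate solutions and finishes the proof. The appendices contain the combinatorial lemmas and the classical bound.

## 2 Related Work

**Quantum Lasso.** Both CdW and AQFW use $\widetilde O(1/\epsilon)$ words of working memory. The bottom layer of our construction follows CdW in hiding a few columns through a small bias. However, the useful columns in their instances can be recognized separately, so their argument does not improve when memory is restricted.

**Time–space tradeoffs.** Borodin & Cook (1982) bound the number of outputs in each short stretch of a computation. Klauck et al. (2007) adapt this method to quantum algorithms using direct product theorems. Further quantum tradeoffs cover evaluation of linear inequalities (Ambainis et al., 2006) and matrix problems (Beame et al., 2024). Beame & Kornerup (2023) extend the method to cumulative memory by cutting at times of low memory. We use these slicing ideas. However, those results concern outputs with prescribed correct values, whereas an approximate optimizer may get any particular coefficient wrong.

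**Memory in optimization.** Memory lower bounds are known for first-order oracles (Marsden et al., 2022; Menart et al., 2026) and for regression on a stream of examples (Sharan et al., 2019; Dagan et al., 2019). However, they do not cover algorithms that can reread arbitrary data entries in superposition.

**Codes and secret sharing.** We use secret sharing from linear codes (Massey, 1993) and its connection to polynomial degree (Bogdanov et al., 2016). Representing a gate by one variable per valid local pattern comes from linear-programming decoding (Feldman et al., 2005).

## 3 Preliminaries: the memory model and the query tools

Logarithms are binary unless written $\ln$, and $1/\epsilon$ is a power of two. Write $x_+=\max\{x,0\}$. The notation $\widetilde O$ hides polylogarithmic factors in $N,d,1/\epsilon$.

**Query model.** A query XORs the encoding of an entry of $X$ or $y$ into a register, at an address that may be in superposition. We assume that the encoding represents dyadic numbers with $O(\log(1/\epsilon))$ bits exactly.

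**Memory.** A $T$-query algorithm has a *profile* $(S_1,\dots,S_T)$ of positive integers, fixed in advance. At query $t$, everything it retains fits in $S_t$ qubits. Classical bits and writable QRAM count toward $S_t$. Before, between, and after the queries, it may apply any input-independent quantum operation, with measurements and unlimited temporary space. Its peak memory is $S=\max_tS_t$, and its *cumulative memory* is $\sum_tS_t\le TS$.

**Output.** These operations may append classical records $(j,\alpha)\in[d]\times\mathbb Q$ to a tape that cannot be read or erased. A run *succeeds* if the records satisfy $\sum|\alpha|\le1$ and $\widehat\theta=\sum\alpha e_j$ is $\epsilon$-optimal. This covers printing each nonzero coefficient once, in any order. It also covers printing a convex combination of signed coordinates with repetitions.

Let $\mathsf Q(f)$ be the quantum query complexity of a partial Boolean function $f$ at error $1/4$. Its adversary bound $\mathrm{Adv}(f)$ is the maximum of $\|M\|/\max_i\|M_i\|$ over nonzero real matrices indexed by $f^{-1}(1)\times f^{-1}(-1)$. Here $M_i$ retains only the entries whose two inputs differ at position $i$.

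**Proposition 3.1** (Composition; Høyer et al., 2007; Lee et al., 2011; Kimmel, 2013). *For nonconstant partial Boolean functions, $\mathsf Q(f)=\Theta(\mathrm{Adv}(f))$ and $\mathrm{Adv}(f\circ g)\ge\mathrm{Adv}(f)\mathrm{Adv}(g)$. Hence $\mathsf Q(f\circ g)\ge c\,\mathsf Q(f)\mathsf Q(g)$ for an absolute $c\in(0,1)$.*

**Proposition 3.2** (Direct product; Lee & Roland, 2013). *Let $c_0=10^{-5}$. For every nonconstant partial Boolean $f$ and every $k\ge1$, there is a distribution on $k$-tuples of valid inputs with the following property. Any algorithm with at most $c_0k\mathsf Q(f)$ queries computes all $k$ values with probability at most $2^{-k/5}$.*

Their Theorem 1.1, with $\delta=3/4$, says that worst-case success $(3/4)^{k/2}<2^{-k/5}$ requires $k\mathsf Q(f)\ln(9/8)/8000$ queries. The minimax theorem gives the distributional form.

We need three combinatorial objects. Appendix A contains the proofs.

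**Lemma 3.3** (Leaf function). *Let $w,D$ be positive even integers. An input to $\mathrm{Leaf}$ consists of $D$ strings in $\{\pm1\}^w$. Exactly one has mean $0$, and the others, called decoys, have mean $2/w$. The value is $+1$ if the mean-zero string is among the first $D/2$, and $-1$ otherwise. Then $\mathsf Q(\mathrm{Leaf})=\Omega(w\sqrt D)$.*

**Lemma 3.4** (Sharing function). *For every $B\ge16$ there is a partial function $\mathrm{Share}$ from $\{\pm1\}^B$ to $\{\pm1\}$, with two nonempty preimages of equal size, such that:*

*(i) inputs with different values differ in more than $B/20$ positions;*

*(ii) each monomial of degree at most $B/20$ has the same mean on both preimages.*

*Consequently, $\mathsf Q(\mathrm{Share})\ge B/40$.*

**Lemma 3.5** (Spreading matrix). *Let $w\ge2$, $\tau=100\ln w$, and $2\tau\le k\le w$. Some $G_k\in\mathbb F_2^{w\times k}$ has row weights in $[1,2\tau]$, column weights at most $2\tau w/k$, and rank greater than $0.98k$ on every set of $3k$ rows.*

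## 4 Construction

### 4.1 Main Challenges and Construction Design

Accuracy $\epsilon$ leaves room for $w\approx1/\epsilon$ leaves, each of which costs about $\sqrt{d/\epsilon}$ queries. We want an algorithm with memory $S$ to evaluate almost all of them again for every $O(S)$ coefficients that it prints.

**Making a bit expensive but stable.** An approximate solution may misreport a small fraction of the leaves, so it cannot be forced to compute their parity. We use a tree of sharing functions instead. Each level loses a constant factor in hardness and in error tolerance. A gate needs up to $2^B$ columns, and a slowly growing $B$ makes all these losses subpolynomial.

**Making every group of outputs informative.** The algorithm chooses which coefficients to print first. We therefore encode $k$ tree values into $w$ sparse parities, any $3k$ of which nearly determine them.

**Handling varying memory.** An algorithm that can hold the $k$ values can print all their parities. We build a separate forest for every dyadic $k$ and combine the encodings. A stretch of computation is then analyzed at a scale just above its initial memory.

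### 4.2 Construction

**Parameters.** Fix $s\ge1$ and put $m=64+1/(\epsilon s)$. Let $B$ and $\Lambda$ be the least powers of two with
$$B\ge\max\Big\{16,\frac{\log m}{\log\log m}\Big\},\qquad \Lambda\ge2^B\log(1/\epsilon).$$
Set
$$\Gamma=\Lambda^{17},\qquad w=\frac1{\epsilon\Gamma^2},\qquad \tau=100\ln w,\qquad D=2\Big\lfloor\frac d{4w\Lambda}\Big\rfloor.\tag{2}$$
We have $\Lambda=\epsilon^{-o(1)}$ uniformly in $s$. Thus $w=\epsilon^{-1+o(1)}$ is a large power of two when $\epsilon$ is small. Since $d\ge1/\epsilon$, also $D\ge\max\{2,d/(4w\Lambda)\}$.

Let $k_0$ be the least power of two that is at least $\max\{w/m,2\tau\}$. For small $\epsilon$,
$$k_0\le w/32,\qquad k_0\le2s+4\tau\le\Lambda s.\tag{3}$$
The *scales* are the powers of two $k\in[k_0,w]$. There are at most $\log w$ of them.

**The circuit.** For each scale $k$, take $k$ complete $B$-ary trees of depth $\ell_k=\lfloor\log_B(w/k)\rfloor$. Internal nodes are $\mathrm{Share}$ gates, and every leaf has its own $\mathrm{Leaf}$ input. Call the function of one tree $f_k$. Then
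$$w/B<kB^{\ell_k}\le w,\qquad \ell_k\le\frac{\log m}{\log B}\le2B.\tag{4}$$
The last inequality is immediate if $\log m\le16$. Otherwise it follows from $B\ge\log m/\log\log m\ge\sqrt{\log m}$.

For $r\in[w]$, output $r$ is the product of all roots selected by row $r$ of the matrices $G_k$, over all scales. Compute it by a chain. The first gate copies one root, and each later gate multiplies its predecessor by the next root. Call the last gate $v_r$.

Give a node at depth $i$ of scale $k$ the weight $\omega_v=\Lambda^{-2}/(kB^i)$. Give each chain gate the weight $\Lambda^{-2}/w$. There are at most $(2B+1)\log w\le\Lambda^2/2$ forest levels, and each chain has at most $2\tau\log w\le\Lambda^2/2$ gates. Hence the total weight is at most one, and there are at most $w\Lambda^2$ nodes. There are at most $w\Lambda$ leaves, each of weight at most $1/w$.

Draw the inputs of scale $k$ from the distribution of Proposition 3.2 for $f_k$, independently across scales. Write $z_v$ for the resulting value of node $v$.

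**Columns.** Each node $v$ owns a set $J_v$ of columns with labels $o(j)\in\{\pm1\}$.

- A leaf has one column for each of its strings $x_j$. The first half have label $+1$, and the rest have label $-1$.
- A gate has one column for each valid input pattern $j=(j_u)_{u\to v}$. The label is the gate's value on that pattern.

The *true column* of a node is its mean-zero string or its actual input pattern. Its label is $z_v$. Leaves use at most $d/2$ columns, and gates use at most $w\Lambda^3\le d/4$. The remaining columns are *spare*.

For every wire $u\to v$, sign $\sigma$, and output $r$, impose
$$\sum_{j\in J_v:\,j_u=\sigma}\theta_j-\frac{\omega_v}{\omega_u}\sum_{j\in J_u:\,o(j)=\sigma}\theta_j=0,\qquad \sum_{j\in J_{v_r}}\theta_j=\omega_{v_r}.\tag{5}$$
Write this system as $A\theta=b$. It does not depend on the hidden strings. It has $M\le w\Lambda^3$ equations, and $\|b\|_1\le1$.

The sum of $\omega_v/\omega_u$ over wires leaving $u$ is $B$ at a nonroot tree node, at most $2\tau$ at a root, and at most one in a chain. Thus each column of $A$ has $\ell_1$ norm at most $2B+2\tau+1\le\Lambda$.

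**Rows.** Put $q=1/\epsilon$. The data consist of three blocks of $q^2$ rows.

1. *Mass block.* Every entry is $1/2$, and every response is $1$.
2. *Equation block.* Let $H$ consist of $M$ columns of a $\pm1$ Hadamard matrix of order $q^2$. The entries are $HA/\Lambda$, and the responses are $Hb/\Lambda$.
3. *Hidden block.* Assign distinct elements $\beta_v\in\mathbb F_q$ to the leaves, and fix $\iota:\mathbb F_q\to[w]$ with fibers of equal size. Row $(a,a')\in\mathbb F_q^2$ has entry $-x_j[\iota(a+a'\beta_v)]/\Gamma$ in column $j$ of leaf $v$. Its other entries are zero, and its response is $1$.

Repeat the blocks $\lfloor N/(3q^2)\rfloor$ times, and fill the remainder of $X,y$ with zeros. Each block occupies the same fraction $\vartheta\ge1/6$ of the rows. All entries lie in $[-1,1]$ and are dyadic with $O(\log(1/\epsilon))$ bits. Each entry depends on at most one hidden bit, at a known position. An entry query therefore costs at most two hidden-bit queries, including uncomputation.

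### 4.3 Main Theorems

**Theorem 4.1** (Main theorem). *There are absolute constants $C,\epsilon_0>0$ such that the following holds in the model of Section 3. Let $\epsilon\le\epsilon_0$, $d\ge1/\epsilon$, $N\ge3\epsilon^{-2}$, $s\ge1$, and $m=64+1/(\epsilon s)$. Every quantum algorithm that succeeds with probability at least $2/3$ on the distribution of Section 4.2 satisfies*
$$\sum_{t=1}^T\max\{S_t,s\}\ \ge\ \frac{\sqrt d\,\epsilon^{-5/2}}{\log^C(1/\epsilon)\;m^{C/\log\log m}}.\tag{6}$$

*Proof sketch (full version in Section 6.3).* We convert records into claims about the $w$ circuit outputs. A successful run makes $\Omega(w)$ distinct true claims and few false ones (Proposition 6.3). A stretch of about $\sqrt d\,\epsilon^{-3/2}$ queries makes progress proportional to its initial memory, up to an additive $O(k_0)$ (Lemma 5.2). Summing over stretches gives (6).

**Corollary 4.2** (Memory optimality of AQFW). *For $\epsilon,d,N$ as in Theorem 4.1, consider quantum algorithms that succeed with probability at least $2/3$ on every input.*

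*(i) They satisfy $TS\ge\sum_tS_t\ge\sqrt d\,\epsilon^{-5/2+O(1/\log\log(1/\epsilon))}$.*

*(ii) If $T\le K\sqrt d\,\epsilon^{-3/2}$ with $K\ge1$, then $S\ge\epsilon^{-1}/\big(K^2\log^{O(1)}(1/\epsilon)\big)$.*

*(iii) If $N,d\le\epsilon^{-O(1)}$ and entries have $O(\log(1/\epsilon))$ bits, the least product $TS$ and the least cumulative memory are both $\sqrt d\,\epsilon^{-5/2\pm o(1)}$.*

*Proof.* For (i), take $s=1$.

For (ii), take $s=S$. The claim is immediate if $1/(\epsilon S)\le64$. Otherwise $m\le2/(\epsilon S)$. Since $m^{C/\log\log m}=O(\sqrt m)$, Equation (6) gives $(\epsilon S)^{-1/2}=O(K\log^C(1/\epsilon))$.

For (iii), use Theorem 4.1 of Anonymous (2027). At constant confidence, AQFW returns an explicit $\epsilon$-optimal vector with $\widetilde O(\sqrt d\,\epsilon^{-3/2}+\epsilon^{-2})$ queries on every branch. It uses $\widetilde O(1/\epsilon)$ classical words and $\widetilde O(1)$ quantum words, up to polynomial overhead in the logarithmic word length. For $d\ge1/\epsilon$, this matches (i). □

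**Theorem 4.3** (Classical counterpart; proof in Appendix B). *For classical randomized algorithms and $N\ge3\epsilon^{-4}$, Theorem 4.1 holds for a modified distribution with $d\,\epsilon^{-3}$ in place of $\sqrt d\,\epsilon^{-5/2}$.*

### 4.4 The claim interface

A *claim* is a pair $(r,\sigma)\in[w]\times\{\pm1\}$. It is true if $\sigma=z_{v_r}$.

**Definition 4.4** (Claims and score). Whenever the algorithm writes a record $(j,\alpha)$ with $\alpha>0$ and $j\in J_{v_r}$, issue the claim $(r,o(j))$ with probability $1-e^{-\alpha/\omega_{v_r}}$, using a fresh coin. The *score* of a list of claims is
$$\#\{\text{distinct true claims}\}-100\cdot\#\{\text{false claims, with multiplicity}\}.$$

Issuing claims uses no queries and no retained memory, and it does not affect the run. A score is at most $w$. The score of a concatenation is at most the sum of the scores of its parts.

## 5 Progress within a window

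A *window* is a consecutive part of the computation. It begins either just before some query $t$, with initial memory $S_t$, or at the start, with initial memory zero. Define
$$h=\Big\lfloor\frac{c_0}4\min_k k\,\mathsf Q(f_k)\Big\rfloor.$$

**Lemma 5.1** (Window length). *For small $\epsilon$, $h\ge\sqrt d\,w^{3/2}/\Lambda^{O(1)}$, and $h\ge1$.*

*Proof.* Proposition 3.1, Lemmas 3.3 and 3.4, and Equation (4) give
$$k\,\mathsf Q(f_k)\ge k(cB/40)^{\ell_k}\,\Omega(w\sqrt D)\ge\frac wB(c/40)^{2B}\,\Omega(w\sqrt D).$$
Now use $2^B\le\Lambda$ and $D\ge d/(4w\Lambda)$. The resulting bound tends to infinity as $\epsilon\to0$, so rounding loses at most a factor of two. □

**Lemma 5.2** (Expected score per window). *Let $Y$ be the score of a window with at most $2h$ queries and initial memory $S'$. Over the input distribution and all other randomness,*
$$\mathbb E[Y_+]\le128S'+4k_0.$$

*Proof.* If $16S'>w$, use $Y\le w$. Otherwise let $k$ be the least scale with $k\ge16S'$, so $k\le\max\{k_0,32S'\}$. Put $p=\mathbb P(Y\ge3k)$. We build an algorithm for the $k$ roots of scale $k$.

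**Step 1: removing the initial state.** Sample the inputs of all other scales, so that their roots are known. Run the window from the maximally mixed state on $S'$ qubits. This takes at most $4h\le c_0k\mathsf Q(f_k)$ queries to the unknown input.

The tape is write-only. For each input, the window's original output law is therefore determined by the density matrix $\varrho$ of its initial memory, averaged over earlier outcomes. Since $\varrho\preceq I=2^{S'}(I/2^{S'})$, the simulated score is at least $3k$ with probability at least $2^{-S'}p$.

**Step 2: selecting true claims.** Choose $3k$ of the distinct claims uniformly without replacement, and give up if there are fewer. Suppose the score is at least $3k$, with $n_+$ distinct true claims and $n_-$ distinct false ones. Then $n_+\ge3k+100n_-$. All selected claims are true with probability
$$\prod_{i=0}^{3k-1}\frac{n_+-i}{n_+-i+n_-}\ge(100/101)^{3k}\ge2^{-k/20}.$$

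**Step 3: decoding.** Distinct true claims concern distinct outputs. Identify signs with elements of $\mathbb F_2$, and remove the known contributions of the other scales. This gives $3k$ correct equations from distinct rows of $G_k$. By Lemma 3.5, they have at most $2^{k/50}$ solutions. Return a uniformly random solution, if one exists.

**Step 4: applying the direct product theorem.** Proposition 3.2 gives
$$2^{-S'}p\cdot2^{-k/20}\cdot2^{-k/50}\le2^{-k/5}.$$
Thus $p\le2^{S'-k/8}\le2^{-k/16}\le1/w$, because $k\ge200\ln w$. It follows that $\mathbb E[Y_+]\le3k+wp\le4k\le128S'+4k_0$. □

## 6 Analyzing approximate solutions and composing the guarantees

### 6.1 From small loss to small residuals

Fix a valid hidden input and a successful output tape. Sum the positive and negative records separately to write $\widehat\theta=\pi-\nu$, where $\pi,\nu\ge0$ and $\|\pi\|_1+\|\nu\|_1\le1$. Let $\mathcal D$ be the set of decoy columns, and write $\theta(\mathcal D)=\sum_{j\in\mathcal D}\theta_j$.

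**Lemma 6.1** (Small residuals). *We have $\pi(\mathcal D)+\|A\pi-b\|_1\le\Lambda^{-14}$.*

*Proof.* **The loss.** For a vector $\theta$, put $\delta=1-\sum_j\theta_j$. For a uniform hidden row $(a,a')$, put
$$Z_\theta=\sum_{v\text{ leaf}}\ \sum_{j\in J_v}\theta_j\,x_j[\iota(a+a'\beta_v)].$$
The three blocks have mean losses $(1+\delta)^2/4$, $\|A\theta-b\|_2^2/\Lambda^2$, and $\mathbb E(1+Z_\theta/\Gamma)^2$. Also $\mathbb EZ_\theta=2\theta(\mathcal D)/w$. Hence $L_{X,y}=\vartheta(5/4+\Phi)$, where
$$\Phi(\theta)=\frac\delta2+\frac{\delta^2}4+g\,\theta(\mathcal D)+\frac{\mathbb EZ_\theta^2}{\Gamma^2}+\frac{\|A\theta-b\|_2^2}{\Lambda^2},\qquad g=\frac4{\Gamma w}=4\epsilon\Gamma\le\frac12.$$

**A comparison point.** Let $\theta^\circ$ put weight $\omega_v$ on the true column of each node and the rest of a unit mass on a spare column. It satisfies (5), has $\delta=0$, and uses no decoys.

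For distinct leaves, the positions $a+a'\beta_v$ are pairwise independent and uniform. The true strings have mean zero, so
$$\mathbb EZ_{\theta^\circ}^2=\sum_{v\text{ leaf}}\omega_v^2\le1/w.$$
Thus $\Phi(\theta^\circ)\le1/(w\Gamma^2)=\epsilon$. Since $\vartheta\ge1/6$, we get $\Phi(\widehat\theta)\le7\epsilon$.

**The output.** At $\widehat\theta$, we have $\delta=1-\|\pi\|_1+\|\nu\|_1\ge2\|\nu\|_1$. Therefore
$$\tfrac12\|\nu\|_1+g\,\pi(\mathcal D)+\|A\widehat\theta-b\|_2^2/\Lambda^2\le7\epsilon.$$
Each term is nonnegative. Cauchy–Schwarz and the column bound for $A$ now give
$$\pi(\mathcal D)+\|A\pi-b\|_1\le\frac7{4\Gamma}+\Lambda\sqrt{7M\epsilon}+14\Lambda\epsilon\le\frac{\Lambda^3}\Gamma=\Lambda^{-14}.$$
The second inequality uses $M\epsilon\le\Lambda^3/\Gamma^2$, $\epsilon\le1/\Gamma$, and $\Lambda\ge2^{16}$. □

### 6.2 From small residuals to true claims

Define the normalized wrong mass at a node and the normalized total mass at an output by
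$$W_v=\frac1{\omega_v}\sum_{j\in J_v:\,o(j)\ne z_v}\pi_j,\qquad P_r=\frac1{\omega_{v_r}}\sum_{j\in J_{v_r}}\pi_j.$$

**Lemma 6.2** (Error propagation). *We have $\sum_r\big(W_{v_r}+|P_r-1|\big)\le w/\Lambda$.*

*Proof.* **One gate.** Let $\omega_v\rho_v$ be the sum of absolute residuals, at $\pi$, of the equations for wires entering $v$. A wrongly labelled pattern differs from the true pattern on at least $\Delta_v$ wires. Here $\Delta_v=\max\{1,B/20\}$ for a sharing gate, and $\Delta_v=1$ for a chain gate. Applying (5) with $\sigma=-z_u$ gives
$$\Delta_vW_v\le\sum_{u\to v}\frac1{\omega_v}\sum_{j\in J_v:\,j_u=-z_u}\pi_j\le\sum_{u\to v}W_u+\rho_v.\tag{7}$$

**The forests.** Put $\eta=\Lambda^{-12}$. Each forest level has total weight $\Lambda^{-2}$. By Lemma 6.1, the average of $\rho_v$ over a level of gates is at most $\eta$. Every wrongly labelled leaf column is a decoy, so the average of $W_v$ over a level of leaves is also at most $\eta$.

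Fix a scale, and let $\overline W_i$ be the average of $W_v$ at depth $i$. Equation (7) gives $\overline W_i\le20\overline W_{i+1}+\eta$. Hence
$$\overline W_0\le21^{\ell_k}\eta\le2^{9B}\eta\le\Lambda^{-3}.$$

**The chains.** By (7), $W_{v_r}$ is at most the sum of $W_u$ over the roots of its chain plus the sum of $\rho_v$ over its gates. A root at scale $k$ occurs in at most $2\tau w/k$ chains. Chain gates have weight $\Lambda^{-2}/w$, so Lemma 6.1 gives
$$\sum_{v\text{ in chains}}\rho_v+\sum_r|P_r-1|\le w\eta.$$
The required sum is therefore at most $2\tau w\log w\cdot\Lambda^{-3}+w\eta\le w/\Lambda$. □

**Proposition 6.3** (Score of a successful run). *Conditional on any valid input and any successful tape, the expected score of the whole run is at least $w/2$.*

*Proof.* The true claim about output $r$ appears with probability
$$1-e^{-(P_r-W_{v_r})}\ge1-e^{-1}-|P_r-1|-W_{v_r},$$
since $1-e^{-x}$ is 1-Lipschitz for $x\ge0$. The expected number of false claims is at most $\sum_rW_{v_r}$. By Lemma 6.2, the expected score is at least $(1-e^{-1})w-101w/\Lambda\ge w/2$. □

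### 6.3 Proof of Theorem 4.1

Divide the queries into consecutive groups of $h$, leaving at most one incomplete group at the end. In each complete group $i$, choose a time $t_i$ with the least memory, and cut just before that query. Every resulting window has at most $2h$ queries. The first has initial memory zero, and the others have initial memories $S_{t_i}$.

The algorithm succeeds with probability at least $2/3$. By Proposition 6.3, the positive part of the total score has expectation at least $w/3$. Subadditivity of the score and Lemma 5.2 give
$$\frac w3\le4k_0+\sum_i(128S_{t_i}+4k_0)\le4k_0+\frac1h\sum_{t=1}^T(128S_t+4k_0).$$
By (3), $4k_0\le w/8$ and $128S_t+4k_0\le5\Lambda\max\{S_t,s\}$. Lemma 5.1 then yields
$$\sum_t\max\{S_t,s\}\ge\frac{hw}{25\Lambda}\ge\frac{\sqrt d\,w^{5/2}}{\Lambda^{O(1)}}=\frac{\sqrt d\,\epsilon^{-5/2}}{\Lambda^{O(1)}}.$$
Finally, $\Lambda=O\big(m^{2/\log\log m}\log(1/\epsilon)\big)$. This proves (6). □

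## 7 Conclusion, Limitation, and Discussion

**Conclusion:** In the regime of Theorem 4.1, AQFW's memory cannot be reduced by more than logarithmic factors at its query count. For polynomial $N$ and $d$, its query–memory product has the optimal exponent.

**Limitation:** The product bound loses $\epsilon^{o(1)}$, and the constants are very large. We give no matching algorithm when $S$ is polynomially smaller than $1/\epsilon$, where the true query cost may be higher. The output model excludes overwriting earlier records and cancellations of large total weight.

**Discussion:** AQFW's implementation without working QRAM scans its table for each lookup and uses $\widetilde O(\sqrt d\,\epsilon^{-5/2})$ gates (Anonymous, 2027, Corollary E.2). Corollary 4.2 nearly matches this for any implementation that pays for every stored bit at every query. It is not a general gate lower bound, because idle classical memory need not cost gates.

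## A Proofs for Section 3

### A.1 The leaf function

*Proof of Lemma 3.3.* Write $\mathrm{Leaf}=\mathrm{Side}\circ\mathrm{Bal}$. The function $\mathrm{Bal}$ marks strings of mean zero, under the promise that the mean is $0$ or $2/w$. The function $\mathrm{Side}$ identifies the half containing the unique mark.

For $\mathrm{Side}$, use the all-ones adversary matrix. Its norm is $D/2$, and each $M_i$ has norm $\sqrt{D/2}$.

For $\mathrm{Bal}$, connect strings that differ in one position. This bipartite graph is biregular with degrees at least $w/2$, so its matrix has norm at least $w/2$. Each $M_i$ is a matching and has norm one. Proposition 3.1 completes the proof. □

### A.2 The sharing function

*Proof of Lemma 3.4.* Identify signs with $\mathbb F_2$. Choose $F$ uniformly from $\mathrm{GL}_B(\mathbb F_2)$, and put $r=\lceil B/2\rceil$. The valid inputs are $Fx$ with $x$ supported on the first $r$ coordinates. Set $\mathrm{Share}(Fx)=(-1)^{x_1}$.

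Two inputs with different values differ by one of the $2^{r-1}$ valid vectors $Fx$ with $x_1=1$. A character indexed by $u$ has different means on the two preimages only if the first $r$ coordinates of $F^\top u$ are $(1,0,\dots,0)$. Such indices have the form $F^{-\top}x'$ for one of $2^{B-r}$ fixed nonzero vectors $x'$.

Each of these at most $2^{B/2+1}$ vectors is uniform among nonzero vectors. At most $2^{0.29B}$ vectors have weight at most $B/20$. Since $2^{0.79B+1}<2^B-1$, some $F$ gives all of them larger weight. This proves (i) and (ii).

The acceptance probability of a $T$-query algorithm is a polynomial of degree at most $2T$ (Beals et al., 2001). By (ii), computing $\mathrm{Share}$ requires $2T>B/20$. □

### A.3 The spreading matrix

*Proof of Lemma 3.5.* Choose entries independently, each equal to one with probability $p=\tau/k\le1/2$. By Chernoff bounds, the weight conditions fail with probability at most $we^{-\tau}+2we^{-\tau/3}<1/2$.

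For the rank condition, we use an observation of Odlyzko (1988). In a subspace of codimension $e$, some $k-e$ coordinates determine the other $e$. A random row therefore lies in it with probability at most $(1-p)^e$.

If $3k$ rows have rank at most $0.98k$, then $k$ of them span a subspace of codimension at least $k/50$ that contains the other $2k$. Take a union bound over the two sets of row indices, and condition on the first $k$ rows. The probability is at most
$$w^{3k}\big((1-p)^{k/50}\big)^{2k}\le w^{3k}w^{-4k}<1/2.\qquad\square$$

## B Proof of Theorem 4.3: the classical bound

Use leaf strings of length $w^2$, still with means $0$ and $2/w$. Take $q=\epsilon^{-2}$ and a map $\iota:\mathbb F_q\to[w^2]$ with fibers of equal size. Sections 6.1 and 6.2 hold unchanged.

Let $\mathsf R$ denote randomized query complexity at error $1/3$. We use two published results for partial Boolean functions.

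- Drucker (2012) shows that, for $0<\gamma<1/4$, computing $k$ copies of $f$ with at most $\gamma^3k\mathsf R(f)/11$ queries has worst-case success below $(1/2+\gamma)^k$. Taking $\gamma=1/5$ and applying minimax gives Proposition 3.2 for $\mathsf R$. We draw each scale from this distribution.
- Ben-David & Blais (2020) prove $\mathsf R(f\circ g)=\Omega(\mathrm{noisyR}(f)\mathsf R(g))$. A noisy query chooses a position and a bias $\gamma\in[-1,1]$. It costs $\gamma^2$ and independently returns the correct bit with probability $(1+\gamma)/2$. The quantity $\mathrm{noisyR}(f)$ is the infimum worst-case expected cost at error $1/3$.

Consider a noisy algorithm of expected cost at most $E/30$. Stop it before its cost exceeds $E$, and also after a sufficiently large number of queries. It then has error at most $2/5$ on valid inputs, and cost at most $E$ on all inputs.

**Step 1: $\mathrm{noisyR}(\mathrm{Side})=\Omega(D)$.** Run the algorithm with no position marked. Each half contains a position on which the expected cost is at most $2E/D$. That position receives a query with $|\gamma|>1/2$ with probability at most $8E/D$.

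Stop the transcript just before such a query. By the chain rule, the KL divergence from its unmarked law to its law with that position marked is $O(E/D)$. By Pinsker's inequality, marking the position changes the full transcript law by $O(\sqrt{E/D}+E/D)$ in total variation. The two marked inputs must have laws at distance at least $1/5$. Hence $E=\Omega(D)$.

**Step 2: $\mathrm{noisyR}(\mathrm{Share})=\Omega(B)$.** Fix the internal coins so that the success probability on a uniform valid input is at least $3/5$. Let $\mathbb E_0$ denote expectation when all answers are uniform signs. Relative to that law, write the transcript's likelihood ratio on input $x$ as $\sum_{U\subseteq[B]}Z_U\prod_{i\in U}x_i$.

A query $(i,\gamma)$ with answer $a$ replaces $Z_U$ by $Z_U+\gamma aZ_{U\triangle\{i\}}$. For $\lambda=2^{40}$, it therefore multiplies $\Psi=\sum_U\lambda^{|U|}Z_U^2$ by at most $1+\lambda\gamma^2$ in conditional expectation. Initially $\Psi=1$, so finally $\mathbb E_0\Psi\le e^{\lambda E}$.

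The transcript laws on the two preimages have distance at least $1/5$. Lemma 3.4(ii) and Cauchy–Schwarz give
$$\frac15\le\mathbb E_0\sum_{|U|>B/20}|Z_U|\le2^{B/2}\lambda^{-B/40}e^{\lambda E/2}=2^{-B/2}e^{\lambda E/2}.$$
Since $B\ge16$, we get $E=\Omega(B)$.

**Step 3: $\mathsf R(\mathrm{Bal})=\Omega(w^2)$.** Choose a uniform string of either permitted mean. During the first $w^2/4$ distinct queries, the conditional probability of $+1$ lies in $[1/3,2/3]$ for mean zero. It differs by $O(1/w)$ for the other mean. Each query thus contributes $O(w^{-2})$ KL divergence, and Pinsker's inequality gives the bound.

**Step 4: composition.** Repeated use of the composition theorem yields
$$k\,\mathsf R(f_k)\ge kB^{\ell_k}\,2^{-O(B)}Dw^2\ge dw^2/\Lambda^{O(1)}.$$
Define $h$ with $\mathsf R$ in place of $\mathsf Q$. The reduction in Lemma 5.2 is now classical, with a uniform bit string as its initial memory. The argument of Section 6.3 gives
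$$\sum_t\max\{S_t,s\}\ge\frac{hw}{25\Lambda}\ge\frac{d\,\epsilon^{-3}}{\Lambda^{O(1)}}.\qquad\square$$
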